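# Performative Submodular Maximization without the Feedback Penalty for Additive and Beneficial Submodular Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative submodular maximization, the selected set changes the distribution under which it is evaluated. The known guarantee is $(1-1/e)(\mathrm{OPT}-2\rho k)$, where $k$ is the budget and $\rho$ is the feedback sensitivity per item. It is vacuous once feedback is comparable to the optimum. We show that, for structured responses, this penalty can be exchanged for running time.

Consider a rank-$k$ matroid on $n$ items, utilities in $[0,1]$ that are Lipschitz in a Euclidean state of any dimension, and individuals who can be probed on several sets. If states respond additively, a noisy retraining method attains $(1-1/e)\mathrm{OPT}-\varepsilon$. If some coordinates instead respond in a monotone submodular way, and the utility is nondecreasing and concave in them, it attains $(1-1/e)^2\mathrm{OPT}-\varepsilon$. The running time is $(2+n/k)^{O((\rho k/\varepsilon)^2)}$ times a polynomial. In the oracle model, both factors and the order of the exponent are optimal.

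The method also builds polynomial-size $(1-1/e)$-approximate Pareto sets for any number of monotone submodular objectives with singleton values $O(1/k)$, up to any fixed root-mean-square error. For every larger factor, such sets can require exponential size.

## 1 Introduction

A catalogue, a set of facilities or a slate of recommendations changes the population that it serves. Anonymous (2027) formalized this as the problem

$$\max_{S\in\mathcal I}F(S),\qquad F(S):=\mathbb E_{\xi\sim\mathcal D(S)}[f(S,\xi)],\tag{1}$$

where each $f(\cdot,\xi)$ is monotone and submodular. Write $\alpha:=1-1/e$. That work shows that if repeated greedy retraining terminates, its output has value at least $\alpha(\mathrm{OPT}-2\rho k)$, up to the stopping tolerance.

The term $2\rho k$ bounds the entire effect of the decision on the distribution. The guarantee therefore gives up whatever could be gained by shaping the population. It says nothing when $\rho k\ge\mathrm{OPT}/2$. We ask whether the performative optimum can still be approximated in this regime.

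Sensitivity bounds alone do not suffice, so we consider two kinds of response. An *additive* response moves an individual's state by a sum of item effects, as in location-scale families and in the softmax model of Anonymous (2027). A *beneficial submodular* response, such as retention, grows with diminishing returns and raises the utility. In either case $F$ can be far from submodular.

Our contributions are the following. Utilities lie in $[0,1]$ and are Lipschitz in a Euclidean state, and $\mathcal I$ is a matroid.

- **Global approximation under strong feedback.** Given access to individual responses, we attain $\alpha\,\mathrm{OPT}-\varepsilon$ for additive responses. We attain $\alpha^2\mathrm{OPT}-\varepsilon$ when there are also beneficial submodular responses in which the utility is concave. The time is polynomial for every fixed $\rho k$ and $\varepsilon$, in any dimension. For additive responses with bounded fourth moments, ordinary samples from $\mathcal D(S)$ suffice (Sections 5 and 6).
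- **Matching oracle lower bounds.** The exponent $(\rho k/\varepsilon)^2$ is optimal up to a constant, and the factor $\alpha^2$ cannot be improved. If the nonlinear responses need not be submodular, or need not be beneficial, any positive factor requires exponentially many queries (Section 4).
- **A sharp threshold for Pareto sets.** For any number of monotone submodular objectives with singleton values $O(1/k)$, a polynomial list of sets $\alpha$-dominates every feasible set up to a fixed root-mean-square error. Above $\alpha$, exponential lists can be necessary, even with unlimited computation (Section 7).

The algorithm is gradient retraining with Gaussian noise added through the Jacobian of the response. The analysis shows that a small bias in this noise would steer the iterates to near-optimal value. Unbiased noise imitates that bias with probability $(2+n/k)^{-O((\rho k/\varepsilon)^2)}$, up to a factor polynomial in $\varepsilon$.

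## 2 Related work

**Performative stability and optimality.** Perdomo et al. (2020) introduced both notions. Stable points are hard to compute in general (Anagnostides et al., 2026), whereas stable mixtures can be found under arbitrary feedback (Farina & Perdomo, 2026a;b). Neither result bounds the loss relative to the optimum. For vector decisions, the optimum has been approached through convexity of the performative risk (Miller et al., 2021; Izzo et al., 2021) or through exploration at a dimension-dependent rate (Jagadeesan et al., 2022).

**Submodular and multi-objective maximization.** Without feedback, $\alpha$ is attainable under a matroid constraint (Calinescu et al., 2011) and is optimal for polynomially many queries (Nemhauser & Wolsey, 1978). Building on Papadimitriou & Yannakakis (2000), Chekuri et al. (2010) construct $(\alpha-\varepsilon)$-approximate Pareto sets for a constant number of objectives. Their guarantee is multiplicative for each objective, but the size grows exponentially with the number of objectives. Udwani (2018) and Spaeh & Miyauchi (2025) allow more objectives for the single max-min criterion.

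**Origins of the techniques.** We use the non-oblivious linearization of Filmus & Ward (2014) and Zhang et al. (2022), and the swap rounding of Chekuri et al. (2010). Steering multiplicative weights toward an unknown target with little information resembles Hardt & Rothblum (2010). The Gaussian shift is a sequential version of the argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991). Our lower bounds hide one set, as in Nemhauser & Wolsey (1978), or many sets, in the spirit of Balcan & Harvey (2018).

For a known additive response, one could instead enumerate a small net of reachable states by Maurey's lemma, following Barman (2015). That route is closed for submodular responses: the construction in Appendix D has exponentially many well-separated reachable states. Table 1 compares the guarantees.

Table 1: Guarantees under feedback.

| Work | Decision | Feedback | Guarantee |
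|---|---|---|---|
| Miller et al. (2021) | Vector | Convex performative risk | Optimum |
| Farina & Perdomo (2026a) | Mixture | Arbitrary | Stability |
| Anonymous (2027) | Set, cardinality | Lipschitz | $\alpha(\mathrm{OPT}-2\rho k)$ on termination |
| This work | Set, matroid | Additive | $\alpha\,\mathrm{OPT}-\varepsilon$ |
| This work | Set, matroid | Beneficial submodular, concave utility | $\alpha^2\mathrm{OPT}-\varepsilon$ |

## 3 Preliminaries

**Notation.** The ground set $V$ has $n$ items, and $\mathcal I$ is a matroid of rank $k\ge1$. For a scalar or vector set function $g$, put
$$\partial_i g(R):=g(R\cup\{i\})-g(R\setminus\{i\}).$$
For $x\in[0,1]^V$, the notation $R\sim x$ means that $R$ contains each $i$ independently with probability $x_i$. The multilinear extension is $\bar g(x):=\mathbb E_{R\sim x}\,g(R)$, and its gradient is $\mathbb E_{R\sim x}\,\partial g(R)$. All norms are Euclidean. Running time counts oracle calls and real arithmetic operations.

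**Problem statement.** The state space $\Omega\subseteq\mathbb R^m$ is a product of intervals. The utility $f:2^V\times\Omega\to[0,1]$ is given by a value oracle, and each $f(\cdot,\xi)$ is normalized, monotone and submodular. We use the latent-source model of Anonymous (2027, Appendix B.1): $\mathcal D(S)$ is the law of $h(S,\zeta)\in\Omega$, where $\zeta$ is a random individual.

**Assumption 3.1 (Sensitivity).** For all $S\subseteq V$, $i$ and $\zeta$, the function $f(S,\cdot)$ is $L$-Lipschitz and $\|\partial_i h(S,\zeta)\|\le\lambda$. We put $\rho:=L\lambda$.

**Assumption 3.2 (Response structure).** There is a set $J\subseteq[m]$ such that, for every $\zeta$:

1. for $j\notin J$, the function $h_j(\cdot,\zeta)$ is a constant plus a modular function with coefficients of any sign;
2. for $j\in J$, the function $h_j(\cdot,\zeta)$ is monotone and submodular, and every $f(S,\cdot)$ is nondecreasing in $\xi_j$.

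The response is *additive* if $J=\emptyset$. The algorithm knows $J$, $L$ and $\lambda>0$. *Panel access* means that it can draw $\zeta$ and evaluate $h(\cdot,\zeta)$ on several sets. *Sample access* means only that it can draw from $\mathcal D(S)$ for feasible $S$.

**Benchmark.** Define the discounted response by
$$h_j^-(S,\zeta):=\begin{cases}\alpha h_j(S,\zeta)+(1-\alpha)h_j(\emptyset,\zeta),&j\in J,\\ h_j(S,\zeta),&j\notin J.\end{cases}$$
Let $\mathrm{OPT}^-:=\max_{S\in\mathcal I}\mathbb E f(S,h^-(S,\zeta))$. If $J=\emptyset$, then $\mathrm{OPT}^-=\mathrm{OPT}$. If $f$ is concave in $(\xi_j)_{j\in J}$, then $f\ge0$ gives $\mathrm{OPT}^-\ge\alpha\,\mathrm{OPT}$.

**Examples.** In the weighted-coverage model of Anonymous (2027), take the logits $\theta_0+\gamma B\mathbf 1_S+\sigma\zeta$ as the state. The response is additive. The columns of $B$ have unit norm there, so $\lambda=\gamma$. Also $L\le1/2$ for any number of topics.

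For retention, suppose that user $j\in[m]$ stays with probability $g_j(S)$ and then yields utility $u_j(S)$. Let both functions be normalized, monotone, submodular and $[0,1]$-valued. Then
$$F(S)=\frac1m\sum_j g_j(S)u_j(S).$$
Take $h=g/\sqrt m$ and $f(S,\xi)=\sum_j\xi_ju_j(S)/\sqrt m$ on $\Omega=[0,m^{-1/2}]^m$. The assumptions hold with $J=[m]$ and $\rho=\max_{i,j}g_j(\{i\})$.

## 4 Structural and computational challenges

We first determine what an algorithm can hope for. In this section the constraint is $|S|\le k$ and responses are deterministic. Algorithms may be randomized, may query $f$ and $h$ anywhere, and must succeed with probability $2/3$. Proofs are in Appendix A.

### 4.1 The cost of strong feedback

**Proposition 4.1 (A quadratic exponent is necessary).** *Let $r$ divide $k$, and let $n/k\ge2$ be an integer. There are instances with a known additive response, $\mathrm{OPT}=1$ and $\rho k=3\sqrt r$ on which finding a set with $F(S)>0$ takes at least*
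$$\tfrac23\,(n/k)^{(\rho k)^2/54}-1$$
*queries.*

Multiplying $f$ by $2\varepsilon\le1$ gives a lower bound of order $(n/k)^{\Omega((\rho k/\varepsilon)^2)}$ for reaching $\alpha\,\mathrm{OPT}-\varepsilon$. In these instances the empty set is exactly performatively stable, so stability gives no help.

### 4.2 Limits on the factor and the response

**Proposition 4.2 (Optimal factor and necessary structure).** *Fix $\gamma>0$. Each task below takes $2^{\Omega_\gamma(k)}$ queries, on instances that satisfy Assumption 3.1 with $n=O_\gamma(k)$, $m\le2$, $\rho k\le4$ and $\mathrm{OPT}^-\ge1/8$.*

*(a) Attaining $(\alpha^2+\gamma)\mathrm{OPT}$ when Assumption 3.2 holds and $f$ is linear in $\xi$.*

*(b) Attaining $F(S)>0$ when Assumption 3.2 holds except for submodularity of $h$.*

*(c) Attaining $F(S)>0$ when Assumption 3.2 holds except for monotonicity of $f$ in $\xi$.*

## 5 From local probes to global optimality

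We next bound the loss relative to $\alpha\,\mathrm{OPT}^-$ using marginal gains at the current point. Proofs are in Appendix B.

Add $k$ null items, on which $f$ and $h$ do not depend. Call a $k$-set a base if its real items form an independent set. These are the bases of a matroid, and every feasible set extends to one by null items. Let $P$ be the base polytope.

### 5.1 Linearization and rounding

Write $R\sim\nu_x$ for the following experiment: draw $s\in[0,1]$ with density $e^{s-1}/\alpha$, then draw $R\sim sx$.

**Lemma 5.1 (Filmus & Ward, 2014; Zhang et al., 2022).** *For normalized monotone submodular $g$, every $x\in P$ and every set $O$,*
$$\alpha g(O)-\bar g(x)\le\mathbb E_{R\sim\nu_x}\langle\alpha\,\partial g(R),\mathbf 1_O-x\rangle.$$

In a beneficial coordinate, only a shortfall is harmful. We therefore use the one-sided quantity
$$\|z\|_J^2:=\sum_{j\in J}(z_j)_+^2+\sum_{j\notin J}z_j^2.$$
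Let $\mathrm{Round}(x)$ be the random base produced by swap rounding, applied to a fixed polynomial-time decomposition of $x$ into bases.

**Lemma 5.2 (Dimension-free rounding).** *Let $S=\mathrm{Round}(x)$. Then $\mathbb E g(S)\ge\bar g(x)$ for every submodular $g$. If the coordinates of a vector function $h$ are submodular on $J$ and modular up to a constant elsewhere, and $\|\partial_i h\|\le\lambda$, then*
$$\mathbb E\|\bar h(x)-h(S)\|_J^2\le2k\lambda^2.$$

### 5.2 A gap-to-optimality guarantee

A *probe* is a randomized procedure that takes $x\in P$ and returns a pair $(w,A)$. The vector $w$ has one entry in $[0,1]$ for each item. The matrix $A$ has one column of norm at most $1$ for each item. For $o\in P$, define
$$\mathrm{Gap}_o(x):=\mathbb E\big[\langle w,o-x\rangle+\rho\|A(o-x)\|\big].\tag{2}$$

The *panel probe* draws $\zeta$, $R'\sim x$ and $R\sim\nu_x$ independently. It sets $\xi=h(R',\zeta)$ and returns
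$$w_i=\alpha\,\partial_i f(R,\xi),\qquad A_{ji}=\begin{cases}\alpha\,\partial_i h_j(R,\zeta)/\lambda,&j\in J,\\ \partial_i h_j(R,\zeta)/\lambda,&j\notin J.\end{cases}$$
Thus $w$ is a stochastic gradient for the frozen objective, and $A$ is a rescaled Jacobian of one individual's response.

**Theorem 5.1 (From the gap to optimality).** *Suppose that Assumptions 3.1 and 3.2 hold. Let $O$ be a base attaining $\mathrm{OPT}^-$, and put $o=\mathbf 1_O$. For the panel probe and every $x\in P$,*
$$\mathbb E F(\mathrm{Round}(x))\ge\alpha\,\mathrm{OPT}^--\mathrm{Gap}_o(x)-4\rho\sqrt k.$$

No-regret retraining controls the first term of (2). Bounding the second term by $2\rho k$ gives a penalty of the familiar order. We now control both terms without knowing $o$.

## 6 Noisy retraining

Proofs for this section are in Appendix C.

### 6.1 The algorithm and its hitting time

Put $K:=\log(2+n/k)$. For $x\in P$, define the probability vector
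$$p(x):=\frac{x}{2k}+\frac{\mathbf 1}{2(n+k)}.$$

> **Algorithm 1: Noisy Retraining**
>
> **Input:** a probe and an accuracy $\varepsilon\in(0,1)$.
>
> Set $\eta=\varepsilon/(4k)$ and $T=\lceil32k^2K/\varepsilon^2\rceil$, and choose any $x_1\in P$. For $t=1,2,\dots$:
>
> 1. Probe at $x_t$ to obtain $(w_t,A_t)$.
> 2. Draw a standard Gaussian vector $Z_t$ and set $r_t=w_t+A_t^\top Z_t$.
> 3. Let $\tilde p_t$ be the probability vector with $\tilde p_{t,i}\propto p(x_t)_i\exp(\eta r_{t,i})$.
> 4. For $\psi_t(x)=\mathrm{KL}(p(x)\,\|\,\tilde p_t)$, find $x_{t+1}\in P$ with $\langle\nabla\psi_t(x_{t+1}),y-x_{t+1}\rangle\ge-1/T$ for all $y\in P$.

Step 4 is an approximate entropy projection and takes polynomial time.

**Theorem 6.1 (Hitting time).** *Fix a probe, $\rho\le1/2$ and $\delta\in(0,1)$. Suppose that $o\in P$, $v\ge0$ and a measurable $\Psi:P\to(-\infty,1]$ satisfy*
$$\Psi(x)\ge v-\mathrm{Gap}_o(x)\qquad\text{for all }x\in P.$$
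*With probability at least $1-\delta$, one of the first $NT$ iterates has $\Psi(x_t)\ge v-2\varepsilon$, where*
$$N=\Big\lceil9\varepsilon^{-2}(2+n/k)^{33(\rho k/\varepsilon)^2}\log(1/\delta)\Big\rceil.$$

To see why, let $u_t$ be the unit vector along $A_t(o-x_t)$. If $Z_t$ had mean $\rho u_t$, the gap would equal the expected regret against $o$, which mirror ascent makes small. This shift has norm at most $\rho$ in every dimension. Its cost in probability is unaffected by how $A_t$ and $u_t$ change along the run.

### 6.2 The global guarantee

We round the iterates, estimate the deployed value of each rounded set, and keep the best.

**Theorem 6.2 (Main theorem).** *Suppose that Assumptions 3.1 and 3.2 hold and that panel access is available. For $\varepsilon,\delta\in(0,1)$, a randomized algorithm returns $\widehat S\in\mathcal I$ such that, with probability at least $1-\delta$,*
$$F(\widehat S)\ge\alpha\,\mathrm{OPT}^--\varepsilon.$$
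*Its running time is*
$$(2+n/k)^{O((\rho k/\varepsilon)^2)}\cdot\mathrm{poly}\big(n,m,1/\varepsilon,\log(1/\delta)\big).\tag{3}$$
*In particular:*

1. *for additive responses, $F(\widehat S)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon$;*
2. *if $f$ is concave in $(\xi_j)_{j\in J}$, then $F(\widehat S)\ge(1-1/e)^2\,\mathrm{OPT}-\varepsilon$.*

The first factor is optimal even without feedback. The second factor is optimal by Proposition 4.2(a), and the order of the exponent by Proposition 4.1.

*Remark 6.1.* For a general matroid, the panel probe evaluates $h$ on infeasible sets. Under a cardinality constraint, feasible sets suffice (Appendix C.3).

### 6.3 Sample access

Let $G(U;S):=\mathbb E_{\xi\sim\mathcal D(S)}f(U,\xi)$ be the frozen objective. The next result replaces Assumptions 3.1 and 3.2 by one condition on $G$.

**Theorem 6.3 (Unknown distribution map).** *Suppose that $\rho$ and a matrix $B\in\mathbb R^{m\times n}$ with columns of norm at most $1$ are known, and that*
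$$|G(U;S)-G(U;S')|\le\rho\|B(\mathbf 1_S-\mathbf 1_{S'})\|+\tau\qquad\text{for all }U,S,S'\in\mathcal I.\tag{4}$$
*With sample access, one can find in time (3) a feasible set of value at least $\alpha\,\mathrm{OPT}-\varepsilon-2\tau$, with probability at least $1-\delta$.*

For additive responses, $B$ can be learned. This holds even when each individual has different item effects and is observed only once.

**Corollary 6.1.** *Suppose that Assumptions 3.1 and 3.2 hold with $J=\emptyset$. Suppose also that $\mathbb E_{\mathcal D(S)}\|\xi\|^4\le D^4$ for a known $D$ and all feasible $S$. Then Theorem 6.2(1) holds with sample access alone, with an additional factor $\mathrm{poly}(1+D/\lambda)$ in the running time.*

## 7 Pareto sets for many objectives

When $w=0$, Algorithm 1 makes no use of the utility. A single run then competes with every feasible set. The proof is in Appendix D.

Let $g:2^V\to\mathbb R^m$ have normalized monotone submodular coordinates, with $\|g(\{i\})\|\le1/k$ for every $i$. Call $\mathcal L\subseteq\mathcal I$ a *$(c,\varepsilon)$-Pareto set* if every $O\in\mathcal I$ has some $S\in\mathcal L$ with
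$$\big\|\big(c\,g(O)-g(S)\big)_+\big\|\le\varepsilon.$$
Given $m$ objectives with singleton values at most $1/k$, divide them by $\sqrt m$. The left side is then their root-mean-square shortfall.

**Theorem 7.1 (Sharp size threshold).**

*(i) For every such $g$, every matroid and every $\varepsilon\in(0,1)$, there is a $(1-1/e,\varepsilon)$-Pareto set of size at most $k^4(2+n/k)^{O(1/\varepsilon^2)}$. It can be computed with probability $2/3$ in time $\mathrm{poly}(n,m)(2+n/k)^{O(1/\varepsilon^2)}$.*

*(ii) For every $\gamma>0$ there is $\varepsilon_\gamma>0$ with the following property. For all large $k$, there is such a $g$ with $n,m=O_\gamma(k)$ for which every $(1-1/e+\gamma,\varepsilon_\gamma)$-Pareto set under the constraint $|S|\le k$ has size $2^{\Omega_\gamma(k)}$.*

For example, suppose that $F(S)=\Phi(g(S))$, where the unknown function $\Phi$ is nondecreasing and $1$-Lipschitz. It may include interactions among users. By (i), one batch of deployments, chosen without knowledge of $\Phi$, contains a set of value at least $\max_{O\in\mathcal I}\Phi(\alpha g(O))-\varepsilon$.

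## 8 Conclusion

For additive and beneficial submodular responses, the feedback penalty can be replaced by a running time whose exponent is quadratic in $\rho k/\varepsilon$. This exponent is necessary. The optimal factors are $1-1/e$ for additive responses and $(1-1/e)^2$ for beneficial submodular responses with concave utility.

The results have limits. The algorithm explores, so its intermediate deployments need not improve $F$. The constants in the exponent are large, and we make no claim of practical efficiency. The analysis uses Euclidean sensitivity. We do not know whether panel access is necessary for submodular responses.

## References

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Anonymous. Performative submodular decision making. Under review at *ICLR*, 2027.

M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 2018.

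S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348; conference version in *FOCS*, 2010.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

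Z. Izzo, L. Ying, and J. Zou. How to learn when data reacts to your model: Performative gradient descent. In *ICML*, 2021.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. In *ICML*, 2022.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Miller, J. C. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. In *ICML*, 2021.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

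F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Let $b=n/k$. Partition $V$ into groups $V_{a,c}$ of size $k/r$, for $a\in[r]$ and $c\in[b]$. On $\Omega=\mathbb R^{rb}$, set
$$h(S)_{a,c}=\frac{3\sqrt r}{k}\,|S\cap V_{a,c}|.$$
Then $\lambda=3\sqrt r/k$.

The $b$-ary entropy of $1/4$ is at most $5/6$. The Gilbert–Varshamov bound therefore gives a code $\mathcal C\subseteq[b]^r$ of distance at least $r/4$ and size at least $b^{r/6}$. For $u\in\mathcal C$, define
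$$O_u=\bigcup_aV_{a,u_a},\qquad f_u(S,\xi)=\min\{1,|S|\}\,\big(1-\|\xi-h(O_u)\|\big)_+.$$
Each instance has $L=1$ and $\mathrm{OPT}=1$. For distinct codewords,
$$\|h(O_u)-h(O_{u'})\|^2\ge\frac9r\cdot\frac r2>4,$$
so the unit balls around these points are disjoint.

Fix the randomness of an algorithm that makes $q$ queries, and answer all its queries to $f$ by zero. The queried states and the state of its output meet at most $q+1$ balls. For every other $u$, the true run is identical and returns value zero. For uniform $u$, the success probability is thus at most $(q+1)/|\mathcal C|$. Finally, $r/6=(\rho k)^2/54$. ∎

### A.2 Hiding exponentially many sets

**Lemma A.1.** *Fix $\beta\in(0,1/20]$. There is a constant $C$ such that the following holds for all large $k$. There are a ground set of size $O_\beta(k)$, a family $\mathcal O$ of $2^{\Omega_\beta(k)}$ sets of size $k$, and normalized monotone submodular functions $g_{\mathcal U}:2^V\to[0,1]$, one for each $\mathcal U\subseteq\mathcal O$, such that:*

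1. *all singleton values are at most $2/k$;*
2. *$g_{\mathcal U}(O)=1-\beta$ for $O\in\mathcal U$, while $g_\emptyset(S)\le\alpha+\beta$ for $|S|\le k$;*
3. *every $S\subseteq V$ has a family $\mathcal N(S)\subseteq\mathcal O$ of at most $C$ sets such that $g_{\mathcal U}(S)=g_\emptyset(S)$ whenever $\mathcal U\cap\mathcal N(S)=\emptyset$;*
4. *if $O\in\mathcal O$, $|S|\le2k$ and $|S\cap O|\ge\beta k$, then $O\in\mathcal N(S)$.*

*Proof.* Put $\Lambda=1+\log(1/\beta)$ and $C=\lceil4\Lambda/\beta\rceil$. Let $\omega\le\beta/(2C)$ be a positive constant, to be chosen below in terms of $\beta$. For $b=\lceil2/\omega\rceil$, the Gilbert–Varshamov bound gives $2^{\Omega_\beta(k)}$ words in $[b]^k$ that pairwise agree in at most $\omega k$ positions. Let $\mathcal O$ consist of their graphs in $V=[k]\times[b]$.

*Few sets are active.* Write $x(U)=\sum_{i\in U}x_i$, and work on
$$X=\{x\in[0,1/k]^V:x(V)\le\Lambda\}.$$
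Call $O\in\mathcal O$ *active* at $x$ if $x(O)\ge\beta/2$. Distinct members satisfy $x(O\cap O')\le\omega$. If $C+1$ sets were active, then
$$x(V)\ge(C+1)\frac\beta2-\binom{C+1}{2}\omega\ge(C+1)\frac\beta4>\Lambda.$$
Hence at most $C$ sets are active.

*Construction.* Let $\theta(t)=0$ on $[0,\beta]$ and $\theta(t)=\beta-t-\log(1+\beta-t)$ on $[\beta,1]$. Both $\theta$ and $\theta'$ are continuous and nonnegative. Taking the right second derivative at $\beta$, we have
$$\theta''=(1+\theta')^2\le\beta^{-2}\quad\text{on }[\beta,1].$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $\beta/2$ and equals $1$ above $\beta$. Define
$$\Pi(x)=\exp\Big(-x(V)-\sum_{O\in\mathcal U}\theta(x(O))\Big),$$
$$Q(x)=\frac{C}{\beta^2}\sum_{\{O,O'\}\subseteq\mathcal U}\chi(x(O))\,\chi(x(O'))\,x(O\cap O')^2,$$
where the last sum is over pairs of distinct sets. Put
$$H(x)=\beta(1-e^{-x(V)})-Q(x),\qquad\Gamma=1-\Pi+H.$$
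The term $Q$ restores submodularity where two hidden sets overlap.

*Derivatives of $H$.* Only pairs of active sets contribute to $Q$ or its derivatives, and there are at most $C^2$ such pairs. Since $x(O\cap O')\le\omega$, we get $\partial_iQ=O_\beta(\omega)$ and
$$\partial_i\partial_{i'}Q=\frac{2C}{\beta^2}\sum_{\{O,O'\}:\ i,i'\in O\cap O'}\chi(x(O))\chi(x(O'))+O_\beta(\omega).$$
Choose $\omega$ so that both error terms are at most $\beta e^{-\Lambda}$ in absolute value. Then
$$\partial_iH\ge0,\qquad\partial_i\partial_{i'}H\le-\frac{2C}{\beta^2}\binom{\ell}{2},$$
where $\ell$ counts the sets $O\in\mathcal U$ with $i,i'\in O$ and $x(O)\ge\beta$. Since $H(0)=0$, also $H\ge0$.

*Derivatives of $1-\Pi$.* This function is nondecreasing. With sums over $\mathcal U$, and with $\theta',\theta''$ evaluated at $x(O)$,
$$\partial_i\partial_{i'}(1-\Pi)=\Pi\Big[\sum_{O\ni i,i'}\theta''-\Big(1+\sum_{O\ni i}\theta'\Big)\Big(1+\sum_{O\ni i'}\theta'\Big)\Big].$$
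If $\ell\le1$, the first sum has at most one nonzero term $(1+\theta')^2$, so the expression is nonpositive. If $\ell\ge2$, it is at most $C/\beta^2$, which $H$ offsets. Thus $\Gamma$ is nondecreasing on $X$ and has nonpositive second derivatives.

*The set function.* Put $g_{\mathcal U}(S)=\min\{1-\beta,\Gamma(\mathbf 1_S/k)\}$ for $|S|\le\Lambda k$, and $g_{\mathcal U}(S)=1-\beta$ otherwise. Since $\Gamma\ge1-e^{-x(V)}$, this function is constant on sets of size at least $k\log(1/\beta)$.

For smaller $S$, adding two items stays within $X$. Truncation preserves the monotonicity and submodularity inequalities on the four sets involved. Hence $g_{\mathcal U}$ is monotone and submodular, and it is clearly normalized.

Let $\mathcal N(S)$ consist of the sets active at $\mathbf 1_S/k$ if $|S|\le\Lambda k$, and let it be empty otherwise. This gives properties 3 and 4. When no member of $\mathcal U$ is active, $\Gamma=(1+\beta)(1-e^{-x(V)})$. This gives the bound on $g_\emptyset$, and property 1 for $k>2/\beta$. Finally, for $O\in\mathcal U$,
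$$\Gamma(\mathbf 1_O/k)\ge1-e^{-1-\theta(1)}=1-\beta e^{-\beta}\ge1-\beta.\qquad∎$$

### A.3 Proof of Proposition 4.2

Draw $O$ uniformly from $\mathcal O$. Take $\Omega=[0,1]^m$ and $J=[m]$. In each case we give a reference instance, independent of $O$, that agrees with the true instance at $S$ unless $O\in\mathcal N(S)$.

Run a $q$-query algorithm on the reference instance. With probability at least $1-C(q+1)/|\mathcal O|$, the true run is identical and its output has the same value in both instances. It therefore suffices to bound the reference values.

**(a)** Let $h=g_{\{O\}}$ and $f(S,\xi)=\xi\,g_{\{O\}}(S)$, so $\rho k\le2$. The reference uses $g_\emptyset$ in both places. Its feasible values are at most $(\alpha+\beta)^2$, whereas $\mathrm{OPT}=(1-\beta)^2$. Choose $\beta$ so that the ratio is below $\alpha^2+\gamma$.

**(b)** Let $f(S,\xi)=\xi\min\{1,|S|\}$ and
$$h(S)=\min\Big\{1,\ \max\Big\{0,\ \frac{|S|}{k}-1,\ \frac{|S\cap O|}{k}-\beta\Big\}\Big\}.$$
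This response is monotone, and $\rho k\le1$. The reference omits the term involving $O$. The two agree for $|S|\ge2k$, and property 4 handles smaller sets. All feasible reference values are zero.

**(c)** Let $h=(g_{\{O\}},g_\emptyset)$ and $f(S,\xi)=(\xi_1-\xi_2)_+\min\{1,|S|\}$, so $\rho k\le4$. The reference response $(g_\emptyset,g_\emptyset)$ gives value zero.

In the three cases, $\mathrm{OPT}^-$ is at least $\alpha(1-\beta)^2$, $\alpha(1-\beta)$ and $\alpha(1-\alpha-2\beta)$, respectively. Each exceeds $1/8$. ∎

## B Proofs for Section 5

Write $z\preceq z'$ if $z_j\le z'_j$ for $j\in J$ and $z_j=z'_j$ otherwise. Then
$$z\preceq z'\quad\Longrightarrow\quad\|z\|_J\le\|z'\|.\tag{5}$$
Assumptions 3.1 and 3.2 also give
$$f(S,\xi)\le f(S,\xi')+L\|\xi-\xi'\|_J.\tag{6}$$
Indeed, let $\xi''_j=\min\{\xi_j,\xi'_j\}$ on $J$ and $\xi''_j=\xi'_j$ elsewhere. Then $\|\xi-\xi''\|=\|\xi-\xi'\|_J$ and $f(S,\xi'')\le f(S,\xi')$.

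### B.1 Proof of Lemma 5.1

Monotonicity and submodularity give $\sum_{i\in O}\partial_ig(R)\ge g(O)-g(R)$. Hence $\langle\nabla\bar g(y),\mathbf 1_O\rangle\ge g(O)-\bar g(y)$ for every $y$. The right side of the lemma is therefore
$$\int_0^1e^{s-1}\langle\nabla\bar g(sx),\mathbf 1_O-x\rangle\,ds\ \ge\ \alpha g(O)-\int_0^1\frac{d}{ds}\big(e^{s-1}\bar g(sx)\big)\,ds.$$
The last integral equals $\bar g(x)$. ∎

### B.2 Proof of Lemma 5.2

Swap rounding (Chekuri et al., 2010, Section 3) runs in polynomial time and produces points $X_0=x,X_1,\dots$ in $P$, ending at $\mathbf 1_S$. Each step has the form
$$X_{\ell+1}=X_\ell+d_\ell(\mathbf 1_{\{a_\ell\}}-\mathbf 1_{\{b_\ell\}}).$$
The distinct items $a_\ell,b_\ell$ are determined by the past, and $d_\ell$ has conditional mean zero.

The multilinear extension of a submodular $g$ has nonpositive mixed derivatives. Hence
$$\bar g(X_{\ell+1})-\bar g(X_\ell)\ge d_\ell(\partial_{a_\ell}\bar g-\partial_{b_\ell}\bar g)(X_\ell),$$
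with equality for modular $g$. Summing and taking expectations proves the first claim.

Applying the same inequality to each coordinate of $h$ gives $\bar h(x)-h(S)\preceq-Y$, where
$$Y=\sum_\ell d_\ell(\partial_{a_\ell}\bar h-\partial_{b_\ell}\bar h)(X_\ell).$$
Martingale increments are orthogonal, so
$$\mathbb E\|Y\|^2\le4\lambda^2\,\mathbb E\sum_\ell d_\ell^2=2\lambda^2\,\mathbb E\|\mathbf 1_S-x\|^2=2\lambda^2\sum_ix_i(1-x_i)\le2k\lambda^2.$$
Now apply (5). ∎

### B.3 Proof of Theorem 5.1

Fix $\zeta$ and omit it from the notation. Let $z=\bar h(x)\in\Omega$.

*The state.* For $j\in J$, apply Lemma 5.1 to $h_j-h_j(\emptyset)$. For $j\notin J$, use linearity. Together these give $h^-(O)-z\preceq\lambda\,\mathbb E[A(o-x)]$. By (5), (6) and Jensen's inequality,
$$f(O,h^-(O))\le f(O,z)+\rho\,\mathbb E\|A(o-x)\|.\tag{7}$$

*The frozen utility.* Reveal the items of $R'$ one at a time. The corresponding martingale increment of $\xi=h(R')$ is $\mathbf 1[i\in R']-x_i$ times a predictable vector of norm at most $\lambda$. Hence $\mathbb E\|\xi-z\|\le\lambda\sqrt k$.

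Apply Lemma 5.1 to $f(\cdot,\xi)$ and average over $\xi$. Replacing $\xi$ by $z$ in the two value terms gives
$$\alpha f(O,z)\le\bar f(x,z)+\mathbb E\langle w,o-x\rangle+(1+\alpha)\rho\sqrt k.\tag{8}$$

*Rounding.* For $S=\mathrm{Round}(x)$, Lemma 5.2 and (6) give
$$\bar f(x,z)\le\mathbb E f(S,z)\le\mathbb E f(S,h(S))+\rho\sqrt{2k}.\tag{9}$$

Multiply (7) by $\alpha\le1$, combine it with (8) and (9), and average over $\zeta$. The result follows because $1+\alpha+\sqrt2<4$. ∎

## C Proofs for Section 6

### C.1 The projection step

Consider a convex function with Hessian norm at most $H$ on a polytope of diameter $d$. The Frank–Wolfe method finds a point with duality gap at most $\theta$ using $O(1+Hd^2/\theta)$ linear optimizations (Jaggi, 2013).

For $\psi_t$ we have $H\le(n+k)/(2k^2)$ and $d^2\le2k$. Step 4 asks for duality gap $1/T$. It therefore takes $O(nT)$ runs of the matroid greedy algorithm.

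### C.2 Proof of Theorem 6.1

Consider $T$ steps from an arbitrary starting point, and let $\mathbb P$ be their law. Let $u_t$ be the unit vector along $A_t(o-x_t)$, or zero if that vector vanishes. It is determined before $Z_t$ is drawn.

Define a second law $\mathbb Q$ by setting $Z_t=W_t+\rho u_t$, where $W_t$ is a fresh standard Gaussian vector. All other rules, including the probe, are unchanged.

*Step 1: the gap is small under $\mathbb Q$.* Put $c_t=w_t+\rho A_t^\top u_t$. Then $r_t=c_t+A_t^\top W_t$, the entries of $c_t$ lie in $[-1/2,3/2]$, and
$$\langle c_t,o-x_t\rangle=\langle w_t,o-x_t\rangle+\rho\|A_t(o-x_t)\|.\tag{10}$$

Write $q=p(o)$, $p_t=p(x_t)$ and $D_t=\mathrm{KL}(q\|p_t)$. Every ratio $q_i/p_{t,i}$ is at most $2+n/k$, so $0\le D_t\le K$.

Since $q-p_{t+1}$ sums to zero, step 4 gives $\langle q-p_{t+1},\log(p_{t+1}/\tilde p_t)\rangle\ge-1/T$. Thus
$$\mathrm{KL}(q\|\tilde p_t)-D_{t+1}=\mathrm{KL}(p_{t+1}\|\tilde p_t)+\Big\langle q-p_{t+1},\log\frac{p_{t+1}}{\tilde p_t}\Big\rangle\ge-\frac1T.$$
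By the definition of $\tilde p_t$, it follows that
$$D_{t+1}\le D_t-\eta\langle r_t,q\rangle+\log\sum_ip_{t,i}e^{\eta r_{t,i}}+\frac1T.$$

Condition on everything before $W_t$. The columns of $A_t$ have norm at most $1$, so $\mathbb E e^{\eta r_{t,i}}\le e^{\eta c_{t,i}+\eta^2/2}$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\log\sum_ip_{t,i}e^{\eta r_{t,i}}\le\frac{\eta^2}{2}+\log\sum_ip_{t,i}e^{\eta c_{t,i}}\le\eta\langle c_t,p_t\rangle+\eta^2.$$
Now use $q-p_t=(o-x_t)/(2k)$ and (10), and average over the probe and the past:
$$\mathbb E_{\mathbb Q}D_{t+1}\le\mathbb E_{\mathbb Q}D_t-\frac{\eta}{2k}\mathbb E_{\mathbb Q}\mathrm{Gap}_o(x_t)+\eta^2+\frac1T.$$
Summing over $t$ and using $K\ge1$ yields
$$\frac1T\sum_{t=1}^T\mathbb E_{\mathbb Q}\mathrm{Gap}_o(x_t)\le\frac{4kK}{\eta T}+2k\eta\le\varepsilon.$$

*Step 2: success under $\mathbb Q$.* The variable $Y=v-\max_{t\le T}\Psi(x_t)$ satisfies $Y\ge-1$ and $\mathbb E_{\mathbb Q}Y\le\varepsilon$. Let $E=\{Y\le2\varepsilon\}$. Markov's inequality for $Y+1$ gives
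$$\mathbb Q(E)\ge\frac{\varepsilon}{1+2\varepsilon}\ge\frac\varepsilon3.$$

*Step 3: success under $\mathbb P$.* The likelihood ratio is
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{t=1}^T\exp\Big(\rho\langle u_t,Z_t\rangle-\tfrac12\rho^2\|u_t\|^2\Big).$$
Under $\mathbb P$, the square of each factor has conditional expectation $e^{\rho^2\|u_t\|^2}\le e^{\rho^2}$. Cauchy–Schwarz therefore gives $\mathbb Q(E)^2\le e^{\rho^2T}\,\mathbb P(E)$. Since $T\le33k^2K/\varepsilon^2$,
$$\mathbb P(E)\ge\frac{\varepsilon^2}{9}(2+n/k)^{-33(\rho k/\varepsilon)^2}.$$

This bound holds from every starting point. Apply it conditionally to each of $N$ consecutive blocks of $T$ steps. All blocks fail with probability at most $\delta$. ∎

### C.3 Proof of Theorem 6.2 and Remark 6.1

We obtain error $6\varepsilon$ and failure probability $3\delta$. Rescaling then proves the theorem.

Given a list $\mathcal L$ of feasible sets, draw $O(\varepsilon^{-2}\log(2|\mathcal L|/\delta))$ samples for each and select the best empirical value. By Hoeffding's inequality, this loses at most $2\varepsilon$ with probability $1-\delta$. It remains to build a good list.

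If $4\rho\sqrt k>\varepsilon$, then $k<16(\rho k/\varepsilon)^2$. List all feasible sets. There are at most $(en/k)^k\le(2+n/k)^{2k}$ of them, which is within (3).

Otherwise $\rho\le1/4$. Put
$$\Psi(x)=\mathbb E F(\mathrm{Round}(x)),\qquad v=\alpha\,\mathrm{OPT}^--\varepsilon.$$
If $v<0$, there is nothing to prove. If $v\ge0$, Theorems 5.1 and 6.1 show that, with probability $1-\delta$, one of the first $NT$ iterates has $\Psi(x_t)\ge\alpha\,\mathrm{OPT}^--3\varepsilon$.

Since $0\le F\le1$, one rounding of $x_t$ has value at least $\Psi(x_t)-\varepsilon$ with probability at least $\varepsilon/2$. List $\lceil2\varepsilon^{-1}\log(1/\delta)\rceil$ independent roundings of every iterate. With probability $1-2\delta$, the list contains a set of value at least $\alpha\,\mathrm{OPT}^--4\varepsilon$. The total time is (3). The two special cases follow from the bounds on $\mathrm{OPT}^-$ in Section 3. ∎

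*Feasible probes.* Under a cardinality constraint, modify the probe as follows. Set $A=0$ when $|R|\ge k$, and trim $R'$ to $k$ items when it is larger. Then $h$ is evaluated only on feasible sets.

By Chebyshev's inequality,
$$\Pr(|R|\ge k)\le\frac1\alpha\int_0^1\min\Big\{1,\frac1{k(1-s)^2}\Big\}\,ds\le\frac{2}{\alpha\sqrt k}.$$
Since $\|A(o-x)\|\le2k$, the first change adds at most $4\rho\sqrt k/\alpha$ to (7). Since $\mathbb E(|R'|-k)_+\le\sqrt k$, the second adds at most $(1+\alpha)\rho\sqrt k$ to (8). Theorem 5.1 thus holds with $12$ in place of $4$. The proof above applies with the same replacement.

### C.4 Proof of Theorem 6.3

Give $B$ zero columns for the null items. At $x$, deploy $S'=\mathrm{Round}(x)$, draw $\xi\sim\mathcal D(S')$, and independently draw $R\sim\nu_x$. Return $w=\alpha\,\partial f(R,\xi)$ and $A=B$.

Let $O$ be an optimal base, put $o=\mathbf 1_O$, and let $S$ be an independent copy of $S'$. The vectors $B(\mathbf 1_S-x)$ and $B(\mathbf 1_{S'}-x)$ are independent and centered. By Lemma 5.2, each has second moment at most $2k$. Using (4) and Lemmas 5.1 and 5.2,
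$$\begin{aligned}
\mathrm{OPT}&\le\mathbb E G(O;S')+\rho\|B(o-x)\|+\rho\sqrt{2k}+\tau,\\
\alpha\,\mathbb E G(O;S')&\le\mathbb E\bar G(x;S')+\mathbb E\langle w,o-x\rangle,\\
\mathbb E\bar G(x;S')&\le\mathbb E G(S;S')\le\mathbb E F(S)+2\rho\sqrt k+\tau.
\end{aligned}$$
Hence
$$\mathbb E F(S)\ge\alpha\,\mathrm{OPT}-2\tau-\mathrm{Gap}_o(x)-4\rho\sqrt k.$$
Repeat the proof of Theorem 6.2 with $\alpha\,\mathrm{OPT}-2\tau$ in place of $\alpha\,\mathrm{OPT}^-$. ∎

### C.5 Proof of Corollary 6.1

Write $h(S,\zeta)=h(\emptyset,\zeta)+\sum_{i\in S}b_i(\zeta)$, and put $\Sigma_{ii'}=\mathbb E\langle b_i,b_{i'}\rangle/\lambda^2$. This matrix is positive semidefinite, with diagonal at most $1$.

Let $\mu(S)=\mathbb E_{\mathcal D(S)}\|\xi\|^2$. For $i\ne i'$,
$$2\lambda^2\Sigma_{ii'}=\mu(\{i,i'\})-\mu(\{i\})-\mu(\{i'\})+\mu(\emptyset).$$
By median-of-means estimation, $\mathrm{poly}(n,D/\lambda,\log(1/\delta))$ samples determine $\Sigma_{ii'}$ within $1/k$ for all feasible pairs, with probability $1-\delta/2$.

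Use semidefinite programming to find a matrix $B^\top B$, with diagonal at most $1$, that is within $2/k$ of these estimates. The program is strictly feasible, as $(1-\frac1{2k})\Sigma+\frac1{4k}I$ shows.

For feasible $S,S'$, let $d=\mathbf 1_S-\mathbf 1_{S'}$. Its support has at most $2k$ items. Each of these forms an infeasible pair with at most one other, because an independent set contains at most one item of any parallel class. So at most $4k$ ordered pairs in the support are diagonal or infeasible. On these, $\Sigma$ and $B^\top B$ differ by at most $2$. On the rest, they differ by at most $3/k$. Therefore
$$d^\top\Sigma d\le\|Bd\|^2+8k+12k.$$

Coupling the two states through $\zeta$ gives
$$|G(U;S)-G(U;S')|\le\rho\sqrt{d^\top\Sigma d}\le\rho\|Bd\|+5\rho\sqrt k.$$
If $20\rho\sqrt k\le\varepsilon$, apply Theorem 6.3 with $\tau=5\rho\sqrt k$, accuracy $\varepsilon/2$ and failure probability $\delta/2$. Otherwise $k<400(\rho k/\varepsilon)^2$, and listing all feasible sets is within (3). ∎

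## D Proof of Theorem 7.1

**(i)** We obtain error $4\varepsilon$ and then rescale. If $k<2/\varepsilon^2$, list all feasible sets. Otherwise run Algorithm 1 with the probe
$$w=0,\qquad A=\alpha k\,\partial g(R),\qquad R\sim\nu_x.$$
This is a valid probe because $0\le\partial_ig(R)\le g(\{i\})$ coordinatewise. Put $\rho=1/k\le1/2$.

For a feasible set $O$, let $o$ be the indicator of an extension by null items to a base, and define
$$\Psi_O(x)=-\big\|(\alpha g(O)-\bar g(x))_+\big\|.$$
Lemma 5.1 and Jensen's inequality give $\Psi_O\ge-\mathrm{Gap}_o$. Apply Theorem 6.1 with $v=0$ and $\delta=\frac16(2+n/k)^{-2k}$. The run does not depend on $O$. By a union bound, with probability $5/6$ every feasible $O$ has an iterate with $\Psi_O(x_t)\ge-2\varepsilon$.

By Lemma 5.2 and Markov's inequality, a rounding $S$ of $x_t$ satisfies
$$\|(\bar g(x_t)-g(S))_+\|\le2\sqrt{2/k}\le2\varepsilon$$
with probability at least $1/2$. List $\lceil\log_2(1/\delta)\rceil$ roundings of every iterate. A second union bound over $O$ and the triangle inequality show that the list is an $(\alpha,4\varepsilon)$-Pareto set with probability $2/3$. Its size is
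$$O(k^4K^3\varepsilon^{-4})(2+n/k)^{33/\varepsilon^2}\le k^4(2+n/k)^{O(1/\varepsilon^2)}.$$

**(ii)** We may assume $\gamma\le1/5$. Apply Lemma A.1 with $\beta=\gamma/4$. Draw $\mathcal U_1,\dots,\mathcal U_m$ independently, each containing every member of $\mathcal O$ independently with probability $\pi=1/(2C)$. Put
$$g=\frac1{2\sqrt m}\,(g_{\mathcal U_1},\dots,g_{\mathcal U_m}).$$
Then $\|g(\{i\})\|\le1/k$.

Fix a feasible $S$ and a set $O\in\mathcal O\setminus\mathcal N(S)$. Say that $j$ *separates* them if $O\in\mathcal U_j$ and $\mathcal U_j\cap\mathcal N(S)=\emptyset$. This has probability at least $\pi(1-C\pi)=\pi/2$. By Hoeffding's inequality, at least $\pi m/4$ indices separate them, except with probability $e^{-\pi^2m/8}$.

There are at most $4^n$ pairs $(S,O)$. So for $m=\lceil12n/\pi^2\rceil$, some choice of the $\mathcal U_j$ has this property for all pairs. Fix such a choice.

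At a separating index,
$$(\alpha+\gamma)g_{\mathcal U_j}(O)-g_{\mathcal U_j}(S)\ge(\alpha+\gamma)(1-\beta)-(\alpha+\beta)\ge\gamma/2.$$
Hence $\|((\alpha+\gamma)g(O)-g(S))_+\|\ge\gamma\sqrt\pi/8$ whenever $O\notin\mathcal N(S)$.

Set $\varepsilon_\gamma=\gamma\sqrt\pi/9$. Each member of an $(\alpha+\gamma,\varepsilon_\gamma)$-Pareto set can then serve at most $C$ members of $\mathcal O$. Its size is at least $|\mathcal O|/C=2^{\Omega_\gamma(k)}$. ∎
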